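# A Sharp Delay Threshold for Constant Step-Size Incremental Policy Gradient Methods in Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Incremental policy mirror descent (IPMD) learns one policy for $N$ reinforcement learning tasks while evaluating a single task per iteration. Its existing analysis assumes that every task is drawn at least once in any $\tau$ consecutive iterations, uses decaying step sizes, and gives a sublinear bound that worsens with $\tau$. We ask for which $\tau$ the step size can be kept constant. The answer is that $\tau$ must be *large*: for discount factor $\gamma$, the threshold is $(1-1/N)^\tau=1-\gamma$, up to logarithmic factors. Above it, a random selection rule depending only on $N$ and $\tau$ makes IPMD converge linearly on every problem and for every constant step size, with the exponent of the full-gradient method. Below it, a single two-state problem defeats every selection rule. The cyclic rule and random reshuffling can fail for every discount factor and every constant step size.

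**Keywords:** Multi-Task Reinforcement Learning, Policy Mirror Descent, Incremental Methods, Constant Step Sizes

## 1 Introduction

In multi-task reinforcement learning (MTRL), an agent seeks one policy that performs well on average over $N$ tasks. A policy gradient step for this objective requires $N$ policy evaluations. Bai and Doan (2024) proposed IPMD, which evaluates only one task per step. They let the agent choose the tasks freely, provided that none is absent from $\tau$ consecutive iterations, and state a rate $\mathcal O(\ln k/\sqrt k)$ under decaying step sizes. They argue that the decay is needed for exact convergence, and suggest variance reduction as a route to a linear rate.

This agrees with experience in convex optimization. The tasks disagree even at the optimum, so a constant step size should leave a residual error, and longer delays should increase it. We examine whether this is true of IPMD: *for which delay bounds $\tau$ can the tasks be ordered so that a constant step size gives exact convergence?*

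**Contribution:** We show that, for any fixed step size, the least such delay bound is

$$\tau^\star=\frac{\ln\frac1{1-\gamma}+\mathcal O\big(\ln\ln\frac1{1-\gamma}\big)}{\ln\frac N{N-1}}\qquad\text{as }\gamma\to1. \tag{1}$$

Above this threshold, we give a random rule under which the last iterate of IPMD converges linearly, almost surely, and we identify the exact exponent. The update is unchanged, no past gradients are stored, and the optimal policy need not be unique. Below the threshold, we construct a problem on which no order converges, even one chosen with full knowledge of the problem.

### 1.1 Related Works

For a single task, policy mirror descent with a constant step size $\alpha$ has error $\mathcal O(1/k)$ (Agarwal et al., 2021). Its asymptotic rate is $e^{-\alpha\Delta k+o(k)}$, where $\Delta$ is the optimal advantage gap (Khodadadian et al., 2021; Müller and Cayci, 2024). With noisy evaluations, the linear rates of Lan (2023) require geometrically vanishing noise. For the MTRL model considered here, Zhu et al. (2024) obtain a linear rate under gradient domination, using all $N$ gradients in each round together with a stored correction. Regret bounds for changing rewards are given by Even-Dar et al. (2009) and Jonckheere et al. (2023).

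Exact convergence under persistent noise is known when the noise is conditionally unbiased. Tsitsiklis (2002) proves it for optimistic policy iteration, which acts greedily on averaged value estimates. Policy mirror descent is a smoothed form of such averaging (Nanda and Chen, 2026). Robertson et al. (2025) prove exact convergence of REINFORCE with any constant step size. These results point to independent uniform sampling of the tasks, but that violates every delay bound. Conversely, a delay bound makes some draws predictable, and the resulting bias does not vanish with time.

In convex optimization, cyclic incremental methods with a constant step size generally reach only a neighborhood of the solution (Bertsekas, 2011), and sampling with replacement can outperform reshuffling (De Sa, 2020). We know of no earlier result in which a delay bound must exceed a threshold. Our proof borrows two general ideas: scaling limits from queueing theory (Dai, 1995), and invariant measures on boundary faces from population dynamics (Schreiber et al., 2011).

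## 2 Multi-Task Reinforcement Learning

There are $N\ge2$ Markov decision processes (MDPs) $(\mathcal S,\mathcal A,\mathcal P,\mathcal R^i,\gamma)$. They share finite state and action sets, a transition kernel, and a discount factor $\gamma\in(0,1)$. The rewards satisfy $\mathcal R^i(s,a)\in[0,1]$. We write $H=1/(1-\gamma)$ and use $\|\cdot\|$ for the maximum norm.

For any reward $x\in\mathbb R^{\mathcal S\times\mathcal A}$, let $V^x_\pi$, $Q^x_\pi$ and $A^x_\pi=Q^x_\pi-V^x_\pi$ be the value, state-action value and advantage functions of a policy $\pi$. The subscript $\star$ refers to an optimal policy for $x$. The map $x\mapsto A_\star^x$ is positively homogeneous and $2H$-Lipschitz. The performance difference identity (Kakade and Langford, 2002) reads

$$V^x_\sigma-V^x_\pi=(I-\gamma\mathcal P_\sigma)^{-1}\langle\sigma,A^x_\pi\rangle, \tag{2}$$

where $\mathcal P_\sigma$ is the transition matrix of $\sigma$ and $\langle\sigma,A\rangle(s)=\sum_a\sigma(a\mid s)A(s,a)$.

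For $w\in\mathbb R^N$ let $\mathcal R^w=\sum_iw_i\mathcal R^i$. Superscripts $i$ and $w$ on value functions stand for $\mathcal R^i$ and $\mathcal R^w$. Let $e_1,\dots,e_N$ be the standard basis and $u=(1/N,\dots,1/N)$. The agent wants to maximize the average value $V^u_\pi$ at every state, so its error is

$$\mathcal E(\pi)=\|V^u_\star-V^u_\pi\|.$$

To exclude a trivial case, we assume that some action is suboptimal. We let $\Delta$ be the least positive value of $-A^u_\star(s,a)$.

We also need some geometric notation. A *face* $F=(F_s)_{s\in\mathcal S}$ is a family of nonempty sets of actions, and $\Pi_F$ is the set of policies whose support is contained in $F$. A *comparison on $F$* is a linear functional

$$L(x)=V^x_\sigma(s)-V^x_{\sigma'}(s),\qquad \sigma,\sigma'\in\Pi_F,\quad s\in\mathcal S.$$

It satisfies $|L(x)|\le2H\|x\|$, and $|L(x)|\le H\|x\|$ if $x\ge0$. Let $\operatorname{osc}_F(x)$ be the maximum of $L(x)$ over all comparisons on $F$. This is a seminorm in $x$, and it increases with $F$.

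The *rank* of $F$ is the codimension of $\{w:\operatorname{osc}_F(\mathcal R^w)=0\}$ in $\mathbb R^N$. Rank zero means that every task is indifferent among the policies in $\Pi_F$. We call $v\in\mathbb R^N$ *generic* if $\operatorname{osc}_F(\mathcal R^v)>0$ for every face of positive rank.

## 3 Incremental Policy Mirror Descent

At iteration $k$, IPMD draws a task $i_k$ and takes an entropic mirror step along $Q^{i_k}_{\pi_k}$. With a constant step size $\alpha>0$, the step is

$$\pi_{k+1}(a\mid s)=\pi_k(a\mid s)\exp\big(\alpha[A^{i_k}_{\pi_k}(s,a)-c^{i_k}_{\pi_k}(s)]\big),\qquad c^i_\pi(s)=\frac1\alpha\ln\sum_a\pi(a\mid s)e^{\alpha A^i_\pi(s,a)}. \tag{3}$$

The update is continuous on the compact set of all policies and preserves supports. We call the normalizer $c^i_\pi$ the *cost* of the step. Jensen's inequality and $A^i_\pi\le H$ give $0\le c^i_\pi\le H$. If $\pi\in\Pi_F$ and $F$ has rank zero, then $A^i_\pi$ vanishes on $F$ by (2), so $c^i_\pi=0$.

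The delay condition of Bai and Doan (2024) is the following.

**Assumption 1** *For an integer $\tau\ge N$, every $\tau$ consecutive iterations include every task.*

A natural random rule satisfies this assumption. Give task $i$ an *age* $z_i$, initially equal to $i$, and let $p$ be a probability vector with positive entries. The *deadline rule $p$* draws task $i$ if $z_i=\tau$, in which case the draw is *forced*. If no age equals $\tau$, it samples from $p$. The age of the drawn task is then reset to $1$, and the other ages increase by $1$.

The ages remain distinct, so at most one task is forced at a time and Assumption 1 always holds. A finite task sequence is *admissible* if it obeys all forced draws. This notion does not depend on $p$.

Our algorithm uses a nearly uniform $p$. Put

$$\eta=N/\tau,\qquad \mathcal U=\Big\{p:\ \textstyle\sum_ip_i=1,\ \ p_i\ge(1-\eta/4)/N\text{ for all }i\Big\}.$$

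> **Algorithm 1** IPMD with deadlines
>
> **Input:** a policy $\pi_0$ with full support, a step size $\alpha$, a delay bound $\tau$.
>
> Sample $p$ uniformly from $\mathcal U$ and initialize the ages.
>
> **for** phase $n=1,2,\dots$ **do**
>
> 1. Shift the coordinates of $p$ cyclically by one place.
> 2. Perform $n$ updates (3), drawing the tasks by the deadline rule $p$. The ages carry over between phases.
>
> **end**

Perturbing $p$ handles ties among policies, and shifting it makes the long-run task frequencies equal.

The analysis uses six lemmas, which are proved in the Appendix. The first shows that IPMD tracks the optimal policy for the accumulated reward minus the accumulated cost,

$$x_k=\sum_{t<k}\big(\mathcal R^{i_t}-c^{i_t}_{\pi_t}\big),$$

where a cost is viewed as a reward that does not depend on the action. Note that $\|x_{k+1}-x_k\|\le H$. The lemma is a discrete-time, multi-task analogue of the central path property in Müller and Cayci (2024).

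**Lemma 1** *Let $\pi_0$ have support $G$, and restrict the MDP to the actions in $G$. For every task sequence, every $k$, and every $s$ and $a\in G_s$,*

$$\Big|\frac1\alpha\ln\pi_k(a\mid s)-A_\star^{x_k}(s,a)\Big|\le\frac{3H}\alpha\max_{s',\,a'\in G_{s'}}\ln\frac1{\pi_0(a'\mid s')}.$$

It therefore suffices to show that the accumulated cost is $o(k)$. In Lemmas 2–6 we assume

$$1-\gamma\ \ge\ 250\,\frac\tau N\Big(1-\frac1N\Big)^\tau, \tag{4}$$

and we set $\epsilon=30(1-1/N)^\tau$. Then $8H\epsilon<\eta$. Since $(1-1/N)^N\ge1/4$ and $\tau\ge N$, condition (4) also implies $\tau\ge2N$.

**Lemma 2** *Under a deadline rule $p$, the ages have a unique stationary law. Under this law, let $v_i=v_i(p)$ and $\phi_i$ be the probabilities that task $i$ is drawn and forced, respectively.*

*(a) The map $p\mapsto v(p)$ is rational and commutes with permutations. From any initial ages, $\sum_{t<k}(e_{i_t}-v)$ differs by a bounded amount from a martingale with bounded increments.*

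*(b) If $\min_ip_i\ge(1-\eta)/N$, then $\phi_i\le\epsilon v_i$, $\ (1-\epsilon)p_i\le v_i\le p_i+\epsilon v_i$, and $\|v-p\|_1\le2\epsilon$.*

The proofs use $N$ auxiliary rules $p^j=(1-\eta)u+\eta e_j$, with frequencies $v^j=v(p^j)$.

**Lemma 3** *Let $p\in\mathcal U$ and $v=v(p)$.*

*(a) For every nonzero linear functional $\ell$ on $\mathbb R^N$ with $\ell(v)\ge0$, some $j$ satisfies*

$$\ell(v^j)>2H\epsilon\sum_iv^j_i\,|\ell(e_i)|. \tag{5}$$

*(b) The vectors $v^j$ form a basis, and $v=\sum_j\lambda_jv^j$ with all $\lambda_j>0$.*

*(c) For every nonzero seminorm $\nu$ on $\mathbb R^N$, some $j$ satisfies $\nu(v^j)>2H\epsilon\max_i\nu(e_i)$.*

Under a deadline rule, the ages and the policy together form a Markov chain. The next lemma bounds its stationary cost.

**Lemma 4** *Take an invariant law of this chain under the rule $p^j$, with the policy almost surely in $\Pi_F$. Let $\bar c\in\mathbb R^{\mathcal S}$ be the mean cost of one step.*

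*(a) $\|\bar c\|\le2\epsilon\max_i\operatorname{osc}_F(\mathcal R^i)$.*

*(b) If $\operatorname{osc}_F(\mathcal R^w)=|\ell(w)|$ for all $w$, where $\ell$ is linear and satisfies (5), then $\bar c=0$.*

From this we deduce that some admissible sequence always moves $x_k$ in the desired direction.

**Lemma 5** *Let $p\in\mathcal U$ with $v=v(p)$ generic. Start from any ages and any policy, not necessarily of full support. There are values $x^{(n)}$ of $x_k$, produced by finite admissible sequences, and numbers $m_n\to\infty$ such that $x^{(n)}/m_n\to\mathcal R^v$.*

The last lemma shows that the random rule finds such sequences often enough.

**Lemma 6** *Let $\pi_0$ have full support, let $p\in\mathcal U$ with $v(p)$ generic, and let $\zeta>0$. Suppose that after some admissible history the rule $p$ is used forever. Let $J$ count the subsequent iterations with $\|c^{i_k}_{\pi_k}\|>\zeta$. There is $\lambda>0$, independent of the history, such that $\mathbb E[e^{\lambda J}]\le2$.*

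## 4 Main Results

We begin with delay bounds above the threshold.

**Theorem 7** *Suppose that $\tau\ge N$ satisfies (4). Consider any problem with $N$ tasks and discount factor $\gamma$, any $\alpha>0$, and any $\pi_0$ with full support. Then Algorithm 1 satisfies Assumption 1, and almost surely*

$$\lim_{k\to\infty}\frac1k\ln\mathcal E(\pi_k)=-\alpha\Delta. \tag{6}$$

*More precisely, for almost every initial $p\in\mathcal U$ and every $\delta>0$, there are $C_1,C_2>0$ such that for all $k\ge1$,*

$$\mathbb P\Big(\Big\|\frac{\ln\pi_k}{\alpha k}-A^u_\star\Big\|>\delta\ \Big|\ p\Big)\le C_1e^{-C_2k}. \tag{7}$$

**Remark 8** *The exponent in (6) is that of policy mirror descent on the average $Q^u_{\pi_k}$, which evaluates all $N$ tasks per iteration. Condition (4) does not involve the step size, the gap, or the numbers of states and actions. The constants in (7) do depend on the problem. They come from compactness arguments and are not explicit.*

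*If $u$ is generic, the proof also applies with $p=u$. The rule is then simply to sample uniformly unless a task is due. This covers all average rewards outside a finite union of proper subspaces. We do not know whether the perturbation is necessary in the remaining cases.*

**Proof** For a nonzero linear functional $\ell$, the function $p\mapsto\ell(v(p))$ is rational by Lemma 2(a). It is not identically zero by Lemma 3(b), so its zero set has measure zero. There are finitely many faces. Hence, for almost every $p$, all $N$ cyclic shifts of $v(p)$ are generic. Fix such a $p$.

The first $k$ iterations meet $\mathcal O(\sqrt k)$ phases, and each shift is used in $k/N+\mathcal O(\sqrt k)$ of these iterations. The shifts of $v(p)$ average to $u$. Applying Lemma 2(a) in each phase shows that $\sum_{t<k}(e_{i_t}-u)$ is within $\mathcal O(\sqrt k)$ of a martingale with bounded increments. For any $\zeta>0$, Azuma's inequality then gives

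$$\Big\|\frac1k\sum_{t<k}\mathcal R^{i_t}-\mathcal R^u\Big\|\le\zeta$$

outside an event whose probability is exponentially small in $k$.

Let $J_k$ count the iterations $t<k$ whose cost has norm greater than $\zeta$. Apply Lemma 6 conditionally at the start of each phase, with the smallest of the $N$ values of $\lambda$. This gives

$$\mathbb P(J_k>\zeta k)\le2^{\mathcal O(\sqrt k)}e^{-\lambda\zeta k}.$$

Outside the two exceptional events, $\|x_k/k-\mathcal R^u\|\le(2+H)\zeta$. Lemma 1, with the homogeneity and Lipschitz continuity of $A_\star$, yields

$$\Big\|\frac{\ln\pi_k}{\alpha k}-A_\star^u\Big\|\le2H(2+H)\zeta+\mathcal O(1/k).$$

Taking $\zeta$ small proves (7). By the Borel–Cantelli lemma, $(\ln\pi_k)/(\alpha k)\to A^u_\star$ almost surely.

Finally, let $m_k$ be the largest probability that $\pi_k$ assigns to a suboptimal action at any state. Then $k^{-1}\ln m_k\to-\alpha\Delta$. By (2), $\Delta m_k\le\mathcal E(\pi_k)\le H^2|\mathcal A|\,m_k$, and (6) follows. ■

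We next show that a slightly smaller delay bound rules out every order.

**Theorem 9** *Let $\tau\ge N$ and $\alpha>0$ satisfy*

$$1-\gamma\ \le\ 10^{-5}\min\{\alpha,1\}\Big(\frac N\tau\Big)^2\Big(1-\frac1N\Big)^\tau. \tag{8}$$

*There is a two-state problem on which IPMD, started from the uniform policy, satisfies*

$$\mathcal E(\pi_k)\ge\frac1{8\max\{\alpha,1\}\,\tau(1-\gamma)}\qquad\text{for all }k,$$

*for every task sequence obeying Assumption 1.*

**Remark 10** *Fix $\alpha$. Let $\tau^\star$ be the least $\tau$ for which some rule obeying Assumption 1 gives $\mathcal E(\pi_k)\to0$ almost surely, for every problem with $N$ tasks and discount factor $\gamma$ and every $\pi_0$ with full support. Put $T=\tau\ln\frac N{N-1}$, so that $T\ge\tau/N$. Then (4) holds if $T-\ln T\ge\ln(250H)$, and (8) holds if $T+2\ln T\le\ln(10^{-5}\min\{\alpha,1\}H)$. This proves (1), uniformly in $N$.*

*The construction imitates a gambler's doubling strategy. While task 1 is absent, the policy improves and its effective step grows geometrically. One step of task 1 then erases all the progress. The horizon $H$ limits the gambler's stake, and Assumption 1 guarantees that task 1 returns before this limit is reached.*

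**Proof** Recall that $\eta=N/\tau\le1$, and set

$$\kappa=\frac{\min\{\alpha,1\}}4,\quad b=\frac{(1+\eta)\kappa}\alpha\le\frac12,\quad\beta=\frac{1-\gamma}\gamma,\quad Y_0=\frac8\eta,\quad Y=e^7Y_0\Big(\frac N{N-1}\Big)^\tau.$$

Since $64e^7<71000$ and $\gamma\ge1-10^{-5}$, condition (8) gives $\beta Y\le\kappa\eta/2$.

The states are $s_0$, which is absorbing, and $s_1$. In $s_1$, action $a\in\{0,\dots,n\}$ moves to $s_0$ with probability $q_a=(a/n)^{1/\kappa}$ and otherwise stays. The integer $n$ is chosen below. Task 1 pays $b$ in $s_0$ and nothing in $s_1$. Every other task pays $b(1+\eta)/(N-1)$ in $s_1$ and nothing in $s_0$. The differences $r_i=\mathcal R^i(s_1)-\mathcal R^i(s_0)$ have average $b/\tau>0$, so action $0$ is the unique optimal action in $s_1$.

If a policy leaves $s_1$ with probability $q$, the Bellman equation gives

$$V^i_\pi(s_1)-V^i_\pi(s_0)=\frac{r_i}{\gamma(\beta+q)},\qquad Q^i_\pi(s_1,a)=Q^i_\pi(s_1,0)-\frac{q_ar_i}{\beta+q}.$$

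Consequently $\pi_k(a\mid s_1)\propto e^{-y_kq_a}$, where $y_0=0$ and

$$y_{k+1}=y_k+\frac{\alpha r_{i_k}}{\beta+q(y_k)},\qquad q(y)=\frac{\sum_aq_ae^{-yq_a}}{\sum_ae^{-yq_a}}. \tag{9}$$

The function $q$ is decreasing, because its derivative is minus a variance.

As $n\to\infty$, the empirical law of the $q_a$ converges to the density $\kappa t^{\kappa-1}$ on $[0,1]$. Let $M(y)=\int_0^1\kappa t^{\kappa-1}e^{-yt}dt$. Integration by parts shows that, uniformly on compact sets,

$$y\,q(y)\longrightarrow\frac{y\int_0^1\kappa t^{\kappa}e^{-yt}dt}{M(y)}=\kappa\Big(1-\frac{e^{-y}}{M(y)}\Big).$$

The density has mean below $1/2$, so $M(y)\ge e^{-y/2}$ for $y\ge0$ by Jensen's inequality. For $y\ge Y_0$ we have $e^{-y/2}\le2/y\le\eta/4$, so the limit lies in $[\kappa(1-\eta/4),\kappa]$. We can therefore fix $n$ such that

$$\frac\kappa{1+\eta}\le y\,q(y)\le\kappa\Big(1+\frac\eta2\Big)\qquad\text{on }[Y_0,Y].$$

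Since $\beta Y\le\kappa\eta/2$, the positive increasing function $g(y)=\alpha b/(\beta+q(y))$ satisfies

$$y\le g(y)\le(1+\eta)^2y\qquad\text{on }[Y_0,Y].$$

Suppose that $y_k\le Y$. A step of task 1 gives $y_{k+1}=y_k-g(y_k)\le Y_0$. A step of any other task multiplies $\max\{y_k,Y_0\}$ by at most

$$1+\frac{(1+\eta)^3}{N-1}\le\frac{N+7\eta}{N-1}=\frac N{N-1}\Big(1+\frac7\tau\Big).$$

Fewer than $\tau$ consecutive iterations avoid task 1. By induction, $y_k\le Y$ for all $k$. Hence $q(y_k)\ge q(Y)\ge\kappa/(2Y)\ge\beta$, and

$$\mathcal E(\pi_k)=\frac b{\tau\gamma}\Big(\frac1\beta-\frac1{\beta+q(y_k)}\Big)\ge\frac b{2\tau(1-\gamma)}.$$

The claim follows from $b\ge1/(4\max\{\alpha,1\})$. ■

## 5 Example

Theorem 9 concerns long horizons. The two most common orders fail at every horizon.

**Proposition 11** *For every $N\ge2$, $\gamma\in(0,1)$ and $\alpha>0$, there is a problem with two states and two actions on which IPMD, started from the uniform policy, has $\inf_k\mathcal E(\pi_k)>0$ whenever the task sequence is a concatenation of permutations of $\{1,\dots,N\}$. This includes the cyclic rule and random reshuffling.*

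**Proof** Use the MDP above with two actions, $q_0=0$ and $q_1=1$. Choose state rewards with $r_1=-1/2$ and $r_i=(1+\xi)/(2(N-1))$ for $i>1$, where $\xi\in(0,1]$. Staying in $s_1$ is uniquely optimal, and (9) holds with $q(y)=1/(1+e^y)$.

The function $\psi(y)=\int_0^y(\beta+q(t))dt$ is increasing and strictly concave. By (9),

$$\psi(y_{k+1})=\psi(y_k)+\alpha r_{i_k}-d_k,\qquad d_k\ge0.$$

During one permutation, $y_k$ moves by at most $W=N\alpha/\beta$. By strict concavity and compactness, there is $d>0$, independent of $\xi$, such that $d_k\ge d$ whenever $i_k=1$ and $|y_k|\le2W$. Choose $\xi$ with $\alpha\xi/2\le d$.

A permutation that starts at $y\le-W$ ends at $y\le0$. One that starts in $[-W,0]$ increases $\psi$ by at most $\alpha\xi/2-d\le0$, so it also ends at $y\le0$. Thus $y_k\le W$ for all $k$, and the suboptimal action always has probability at least $1/(1+e^W)$. ■

On the same problem and with the same step size, Algorithm 1 converges linearly once $\tau$ satisfies (4).

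## 6 Appendix

### 6.1 Proof of Lemma 1

Let $U=\sum_{t<k}V^{i_t}_{\pi_t}$. Taking logarithms in (3) and summing gives, on $G$,

$$\alpha^{-1}\ln\pi_k=\alpha^{-1}\ln\pi_0+x_k+\gamma\mathcal PU-U.$$

Put $m(s)=\max_a\alpha^{-1}\ln\pi_k(a\mid s)$ and $g=\alpha^{-1}\ln\pi_k-m$. The reward $g$ has maximum zero at each state, so $V_\star^g=0$ and $A_\star^g=g$.

Adding $\gamma\mathcal PU-U$ to a reward subtracts $U(s)$ from every $V(s)$ and $Q(s,a)$, and so preserves advantages (Ng et al., 1999). Hence $g=A_\star^{x_k+r}$ with $r=\alpha^{-1}\ln\pi_0-m$. Let $b=\|\alpha^{-1}\ln\pi_0\|$, with the norm taken over $G$. Since $-b\le-\alpha^{-1}\ln|G_s|\le m(s)\le0$, both $\|m\|$ and $\|r\|$ are at most $b$. The error is therefore at most $b+2Hb\le3Hb$. ■

### 6.2 Proof of Lemma 2

(a) From any ages, drawing the oldest task $N$ times is admissible and leaves the ages a permutation of $1,\dots,N$. Since $\tau\ge2N$, it is then admissible to draw $N,N-1,\dots,1$, which gives $z_i=i$. So one state of this finite chain is reachable from every state in exactly $2N$ steps. The chain therefore has a unique stationary law and converges to it geometrically.

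This law is the unique solution of a linear system with coefficients polynomial in $p$. It is thus rational in $p$, and uniqueness gives the symmetry. By geometric convergence, $\chi(z)=\sum_{t\ge0}\mathbb E_z[e_{i_t}-v]$ is finite. Adding $\chi$ of the current ages to $\sum_{t<k}(e_{i_t}-v)$ gives the required martingale.

(b) If task $i$ is forced at time $k$, it was drawn at time $k-\tau$ and at none of the $\tau-1$ times in between. Each other task is forced at most once during those times. So the first $\tau-N$ unforced draws after time $k-\tau$ all miss $i$. These draws are independent of each other and of the past, which gives

$$\frac{\phi_i}{v_i}\le(1-p_i)^{\tau-N}\le\Big(1-\frac1N\Big)^{\tau-N}\Big(1+\frac\eta{N-1}\Big)^\tau\le4e^2\Big(1-\frac1N\Big)^\tau\le\epsilon.$$

Thus $\phi=\sum_i\phi_i\le\epsilon$. The other claims follow from $v_i=(1-\phi)p_i+\phi_i$. ■

### 6.3 Proof of Lemma 3

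(a) Let $m=\ell(e_j)=\max_i\ell(e_i)$. Since $v$ has positive entries, $\ell\ne0$ and $\ell(v)\ge0$, we have $m>0$. For $i\ne j$, Lemma 2(b) and $\epsilon\le\eta/8$ give

$$v_i^j\le\frac{1-\eta}{(1-\epsilon)N}\le\Big(1-\frac\eta2\Big)\frac{(1-\epsilon)(1-\eta/4)}N\le\Big(1-\frac\eta2\Big)v_i.$$

Therefore

$$m-\ell(v^j)=\sum_{i\ne j}v^j_i\big(m-\ell(e_i)\big)\le(1-\eta/2)\big(m-\ell(v)\big)\le(1-\eta/2)m.$$

So $\ell(v^j)\ge\eta m/2>4H\epsilon m$. Also, $|\ell(e_i)|\le2m-\ell(e_i)$ gives $\sum_iv_i^j|\ell(e_i)|\le2m$. This proves (5).

(b) If the $v^j$ did not span $\mathbb R^N$, some nonzero $\ell$ with $\ell(v)\ge0$ would vanish on all of them, contradicting (a). If some $\lambda_i\le0$, the negative of the $i$-th dual basis functional would contradict (a).

(c) Let $m=\max_i\nu(e_i)$. From $\eta e_i=p^i-(1-\eta)N^{-1}\sum_jp^j$ we get $\nu(p^j)\ge\eta m/2$ for some $j$. By Lemma 2(b), $\nu(v^j)\ge(\eta/2-2\epsilon)m\ge\eta m/4>2H\epsilon m$. ■

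### 6.4 Proof of Lemma 4

Supports are preserved, so the invariant law is a finite mixture of invariant laws under each of which the policy has a fixed support $G\subseteq F$. It suffices to treat one of these. Write $(z,\pi,I)$ for the stationary ages, policy and drawn task. The law of $I$ is $v=v^j$.

For $a\in G_s$, the variable $\ln\pi(a\mid s)$ is finite and stationary, and its increments are bounded. Its mean increment is therefore zero, as one sees by truncating the variable and using dominated convergence. By (3), $\mathbb E[A^I_\pi(s,a)]=\bar c(s)$ on $G$. Taking expectations in (2) gives, for every $\sigma\in\Pi_G$,

$$V^v_\sigma-\mathbb E[V^I_\pi]=\sum_{t\ge0}\gamma^t\mathcal P_\sigma^t\,\bar c.$$

At each state $s$, the right side lies between $\bar c(s)\ge0$ and $H\|\bar c\|$. Comparing two choices of $\sigma$ gives the first inequality below, and averaging over $\sigma$ distributed as $\pi$ gives the second:

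$$\operatorname{osc}_G(\mathcal R^v)\le H\|\bar c\|,\qquad\bar c(s)\le\mathbb E\big[V^v_\pi(s)-V^I_\pi(s)\big]. \tag{10}$$

Let $\hat p_i(z)$ be the probability of drawing $i$ at ages $z$, so that $\mathbb E[\hat p_i(z)]=v_i$. The last expectation in (10) equals

$$\sum_i\mathbb E\Big[\big(v_i-\hat p_i(z)\big)\Big(V^i_\pi(s)-\min_{\sigma\in\Pi_G}V^i_\sigma(s)\Big)\Big].$$

The second factor lies in $[0,\operatorname{osc}_G(\mathcal R^i)]$. By Lemma 2(b), the first factor is at most $\epsilon v_i$ when no task is forced. It is at most $v_i$ otherwise, which happens with probability at most $\epsilon$. Hence

$$\|\bar c\|\le2\epsilon\sum_iv_i\operatorname{osc}_G(\mathcal R^i), \tag{11}$$

which proves (a).

In case (b), the seminorm $w\mapsto\operatorname{osc}_G(\mathcal R^w)$ vanishes on $\ker\ell$, so it equals $\kappa|\ell(w)|$ for some $\kappa\ge0$. By (10) and (11), $\kappa\,\ell(v)\le2H\epsilon\kappa\sum_iv_i|\ell(e_i)|$. Then (5) forces $\kappa=0$, and (11) gives $\bar c=0$. ■

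### 6.5 Proof of Lemma 5

Let $\mathcal X\subseteq\mathbb R^{\mathcal S\times\mathcal A}$ be the set of all limits of $x^{(n)}/m_n$, where the $x^{(n)}$ are produced by admissible sequences and $m_n\to\infty$. It is a closed cone containing $0$. We must show that $\mathcal R^v\in\mathcal X$.

For a reward $y$, let $F(y)$ be the face of optimal actions in the MDP restricted to the support of the starting policy. Then $\operatorname{osc}_{F(y)}(y)=0$, and $F(y')\subseteq F(y)$ for all $y'$ near $y$.

*Step 1: moving within $\mathcal X$.* Let $y=\lim x^{(n)}/m_n\in\mathcal X$. Extend the $n$-th sequence by $\lceil tm_n\rceil$ iterations of the rule $p^j$. Every outcome is admissible. Let $X_n$ be the resulting increment of $x_k$, divided by $m_n$.

During the extension, $x_k/m_n$ stays within $Ht+o(1)$ of $y$. So if $t>0$ is small, Lemma 1 shows that the probabilities of all actions outside $F(y)$ tend to zero, uniformly over the extension.

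Average the laws of the ages and the policy over the extension. The state space is compact and the updates are continuous. By the Krylov–Bogolyubov argument, a subsequence of these averages converges weakly to an invariant law, under which the policy lies in $\Pi_{F(y)}$. If $\bar c$ is its mean cost, then along this subsequence

$$\mathbb E[X_n]\longrightarrow t\big(\mathcal R^{v^j}-\bar c\big). \tag{12}$$

Call $j$ *free at $y$* if $\bar c=0$ for every invariant law of the rule $p^j$ with the policy in $\Pi_{F(y)}$. In that case the cost part of $X_n$ tends to zero in probability, because costs are nonnegative. The reward part tends to $t\mathcal R^{v^j}$ in probability by Lemma 2(a). Hence $y+t\mathcal R^{v^j}\in\mathcal X$ for all small $t>0$. Since $\mathcal X$ is closed, we obtain:

(∗) *A segment in direction $\mathcal R^{v^j}$ that starts in $\mathcal X$ stays in $\mathcal X$, provided that $j$ is free at each of its points.*

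If $F(y)$ has rank zero, every $j$ is free at $y$ and at all nearby points.

*Step 2: reaching rank zero.* Choose $y\in\mathcal X$ with $F=F(y)$ minimal under inclusion, and suppose that $F$ has positive rank. Take $j$ from Lemma 3(c) for the seminorm $\nu(w)=\operatorname{osc}_F(\mathcal R^w)$. Take a comparison $L$ on $F$ with $L(\mathcal R^{v^j})=\nu(v^j)$. By (12) and Lemma 4(a),

$$\lim\mathbb E[L(X_n)]\ge t\big(\nu(v^j)-2H\epsilon\max_i\nu(e_i)\big)>0.$$

Choose outcomes with $L(X_n)\ge\mathbb E[L(X_n)]$ and pass to a convergent subsequence. This gives $y'\in\mathcal X$ with $\|y'-y\|\le Ht$ and $L(y')>L(y)=0$. For small $t$ we have $F(y')\subseteq F$. Equality is impossible because $L(y')\ne0$. This contradicts minimality, so $F(y)$ has rank zero.

*Step 3: avoiding ranks above one.* By (∗), $y+\mathcal R^w\in\mathcal X$ whenever $w$ is a small positive combination of the $v^j$. These $w$ form a nonempty open set by Lemma 3(b).

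For each face $F$, the set $E_F=\{w:\operatorname{osc}_F(y+\mathcal R^w)=0\}$ is either empty or an affine subspace whose codimension is the rank of $F$. If the rank is at least two, $E_F+\mathbb Rv$ has measure zero. We can therefore choose $w^0$ in the open set so that the line $w^0+\mathbb Rv$ misses all such $E_F$. Put $y_t=y+\mathcal R^{w^0+tv}$. Then $y_0\in\mathcal X$, and every $F(y_t)$ has rank at most one.

*Step 4: following the ray.* Suppose that $y_t\in\mathcal X$, and let $h>0$ be small. We can go from $y_t$ to $y_{t+h}$ by the $N$ moves $h\lambda_j\mathcal R^{v^j}$, in any order. If $F=F(y_t)$ has rank zero, (∗) applies to all of them.

Otherwise $\operatorname{osc}_F(\mathcal R^w)=|\ell(w)|$ for a nonzero linear $\ell$. By genericity we may choose its sign so that $\ell(v)>0$. Begin with an index $j$ satisfying (5), which is free near $y_t$ by Lemma 4(b). Continue with the other indices having $\ell(v^i)\ge0$, and finish with the rest.

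Along this path, $\ell$ first increases and then decreases to $h\ell(v)>0$. So from the end of the first move onward, every point has the form $y'=y_t+\mathcal R^w$ with $\ell(w)>0$. Since $F(y')\subseteq F$, the seminorm $\operatorname{osc}_{F(y')}$ vanishes at both $y_t$ and $y'$, and hence at $\mathcal R^w$. It also vanishes at $\mathcal R^{w'}$ for every $w'\in\ker\ell$. Thus $F(y')$ has rank zero, and (∗) applies to the remaining moves.

In both cases $y_{t+h}\in\mathcal X$ for all small $h$. Since $\mathcal X$ is closed, $y_t\in\mathcal X$ for all $t\ge0$. Therefore $\mathcal R^v=\lim_{t\to\infty}y_t/t\in\mathcal X$. ■

### 6.6 Proof of Lemma 6

Let $v=v(p)$. For each face $F$ of positive rank, fix a comparison $L_F$ on $F$ with $L_F(\mathcal R^v)>0$. Below, $F$ ranges over these faces. If there are none, all costs vanish and $J=0$.

By Lemma 2(a), there is $n$ such that $\mathbb E\big[L_F\big(\sum_{t<n}\mathcal R^{i_t}\big)\big]\ge2$ for all $F$ and all initial ages. We may assume that $\zeta\le1/(nH)$. We first establish two uniform facts.

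*(i) There is $D>0$ such that, after any admissible history, $\min_F|L_F(x_k)|\ge D$ implies $\max_i\|c^i_{\pi_k}\|\le\zeta$.*

Otherwise there are histories along which $\min_F|L_F(x_k)|\to\infty$ while the policies converge to some $\pi$ with $c^i_\pi\ne0$ for some $i$. The support $G$ of $\pi$ then has positive rank. By Lemma 1, $A_\star^{x_k}$ stays bounded on $G$ along these histories. By (2), $V^{x_k}_\sigma-V^{x_k}_\star$ stays bounded for each $\sigma\in\Pi_G$. So $L_G(x_k)$ stays bounded, a contradiction.

*(ii) There is $M$ such that, from any ages and policy, some admissible sequence of length at most $M$ increases every $L_F(x_k)$ by more than $1$.*

Lemma 5 gives a finite sequence with this effect from each starting point. By continuity, the same sequence works for nearby policies. Compactness then bounds the length. Each of these sequences has probability at least $\omega=(\min_ip_i)^M$.

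Set $b=2H^2n$ and $D'=D+b$, and divide time into rounds. A round is *quiet* if $\min_F|L_F(x_k)|\ge D'$ at its start, and it then lasts $n$ iterations. Otherwise it is *critical*, and its length is that of a sequence supplied by (ii). Define

$$h(t)=\min\big\{1,e^{-(t+D')/b^2}\big\},\qquad\Phi=\sum_Fh\big(L_F(x_k)\big)\in[0,K],$$

where $K$ is the number of faces of positive rank. We write $\Phi$ and $\Phi'$ for the values at the start and end of a round. Expectations below are conditional on the history at its start.

During a quiet round, each $L_F(x_k)$ moves by at most $b$. By (i), all costs in the round have norm at most $\zeta$. The increment $Z$ of $L_F(x_k)$ thus satisfies $|Z|\le b$ and $\mathbb E[Z]\ge2-nH\zeta\ge1$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we get $\mathbb E[e^{-Z/b^2}]\le1$. Since $\min\{1,\cdot\}$ is concave and increasing, $\mathbb E[\Phi']\le\Phi$.

In a critical round, the sequence from (ii) is drawn with probability at least $\omega$. In that case no term of $\Phi$ increases, and a term with $|L_F(x_k)|<D'$ decreases by at least

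$$d=e^{-2D'/b^2}\big(1-e^{-1/b^2}\big)>0.$$

Choose $\Lambda>0$ with $\omega e^{\Lambda d}=2$, and let $\Psi=e^{-\Lambda\Phi}\in[e^{-\Lambda K},1]$. In a quiet round, Jensen's inequality gives $\mathbb E[\Psi']\ge\Psi$. In a critical round,

$$\mathbb E[\Psi']\ge\omega e^{\Lambda d}\,\Psi\ge\Psi+e^{-\Lambda K}.$$

Since $\Psi\le1$, the expected number of critical rounds is at most $e^{\Lambda K}$. Only critical rounds contribute to $J$, so $\mathbb E[J]\le Me^{\Lambda K}$ after every admissible history.

Let $B=\lceil2Me^{\Lambda K}\rceil$. Markov's inequality gives $\mathbb P(J\ge B)\le1/2$. Restarting after every $B$ counted iterations gives $\mathbb P(J\ge mB)\le2^{-m}$ for all integers $m\ge1$. Hence $\mathbb E[e^{\lambda J}]\le2$ for some $\lambda>0$ depending only on $B$. ■
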